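# Independent Karhunen–Loève scores and Gaussianity for stationary and Markov functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional copula Gaussian model, like many methods for non-Gaussian functional data, assumes that the Karhunen–Loève scores are independent. We determine what this assumption allows for mean-square continuous processes that are stationary or Markov. A real stationary process on $[0,1]$ with independent scores is Gaussian unless its endpoint values agree almost surely. This follows from a total variation bound that controls the non-normality of a single score by its dependence with the others. For fields with stationary increments of order $k$ on a regular bounded domain, independent non-Gaussian scores can only have polynomial eigenfunctions of degree at most $k$. A real Markov process has independent scores if and only if it is Gaussian or of rank one on every interval where its variance is positive. Finally, we find the conditional independence graph of a random function whose multivariate scores are independent, assuming bounded Fisher information and a correlation operator that is bounded below.

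**Keywords:** Characterization of the normal law; Conditional independence; Functional copula; Functional principal components; Markov process; Stationary random field; Stein's method.

## 1 Introduction

Copula models for functional data were introduced by Solea and Li (2022) to remove the Gaussian assumption from the functional graphical model of Qiao, Guo, and James (2019). Their construction transforms each Karhunen–Loève score of a random function to a normal variable. It requires the scores, which are always uncorrelated, to be independent. The same assumption underlies functional additive regression (Müller and Yao, 2008), surrogate densities for random functions (Delaigle and Hall, 2010), and functional Bayes classifiers (Dai, Müller, and Yao, 2017).

It is easy to write down a non-Gaussian series with independent coefficients. It is less clear whether a process that arises from a stochastic mechanism can be of this form. Solea and Li argue that their family is much larger than the Gaussian one, while allowing that it may not be large enough. They also record a referee's proposal to apply the copula transformations to the multivariate expansion of Chiou, Chen, and Yang (2014).

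The closest earlier results concern special structures. Hackmann (2016) computed the law of the scores of a square-integrable Lévy process and showed that they are dependent unless the process has no jumps. Baldi and Marinucci (2007) and Baldi, Marinucci, and Varadarajan (2007) derived Gaussianity from independence of the Fourier coefficients of an invariant field on the sphere, and on suitable homogeneous spaces of compact groups. In that setting the symmetry group acts on each eigenspace.

In this paper we settle the question for general stationary processes and for real Markov processes, assuming only mean-square continuity. Apart from explicit degenerate cases, a process in either class has independent scores only if it is Gaussian. For stationary processes the result is quantitative and applies to one score at a time. We also characterize conditional independence for random functions with independent scores, under a regularity condition on the score densities. This determines the graph produced by the multivariate proposal.

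There are two difficulties. First, a bounded observation window is not invariant under shifts, so shifts do not act on the eigenspaces, and the eigenfunctions are not explicit. We use infinitesimal shifts and show that the boundary contribution is a linear function of the other scores. Second, a random function has no Lebesgue density from which to read off conditional independence. For Markov processes we find a time at which the problem reduces to two variables. For graphical models we replace the density by an identity between four translates of the law.

These results apply to any method that assumes independent scores. If the data are also modeled as stationary or Markov, such a method is a Gaussian method, up to the exceptions identified below.

Section 2 sets out the definitions. Sections 3 and 4 treat stationary and Markov random functions, and Section 5 treats graphical models. Section 6 discusses the scope of the results. The proofs are in the Supplementary Material, which follows the references.

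## 2 Random functions with independent scores

Let $T\subseteq\mathbb R^d$. For $h\in\mathbb R^d$, let $T_h=\{t\in T:t+h\in T\}$. The following two assumptions are in force in Sections 2 to 4.

**Assumption 1.** *The set $T$ is bounded, open and connected, and the Lebesgue measure of $T\setminus T_h$ is $O(|h|)$ as $h\to0$.*

**Assumption 2.** *The process $X=\{X(t):t\in\bar T\}$ is $\mathbb R^p$-valued, square integrable and mean-square continuous, and has mean zero.*

Assumption 1 holds for intervals and for bounded convex or Lipschitz domains. Centering loses no generality, because it preserves the stationarity and Markov properties considered below.

Write $\langle f,g\rangle=\int_Tf(t)^\top g(t)\,dt$, and let $\Sigma$ be the integral operator with kernel $\sigma(s,t)=E[X(s)X(t)^\top]$. Let $\lambda_r$ be its positive eigenvalues and $\phi_r$ corresponding orthonormal eigenfunctions, which are continuous on $\bar T$. For every $t$ we have, in mean square,

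$$X(t)=\sum_r\lambda_r^{1/2}\xi_r\phi_r(t),\qquad \xi_r=\lambda_r^{-1/2}\langle X,\phi_r\rangle. \tag{2.1}$$

The sum may be finite or infinite, and eigenvalues may be repeated.

**Definition 1.** *We say that $X$ has independent scores if the $\xi_r$ are independent for some choice of eigenfunctions in (2.1). We then fix that choice, and let $\mathsf N$ be the set of indices $r$ for which $\xi_r$ is not normal.*

Solea and Li (2022) call a real random function *copula Gaussian* if there are increasing functions $c_r$ for which the $c_r(\xi_r)$ are i.i.d. $N(0,1)$. This amounts to having independent scores with continuous distributions. They call a vector of random functions copula Gaussian if these transformations, applied to each component separately, produce a jointly Gaussian vector. The transformation $c_r$ is the identity when $r\notin\mathsf N$. The gain over the Gaussian model is therefore determined by $\mathsf N$.

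## 3 Stationary random functions

For a function $f$ that vanishes outside $T_h$, let $\tau_hf=f(\cdot-h)$. Let $\mathcal P_k$ be the space of $\mathbb R^p$-valued polynomials of degree less than $k$, with $\mathcal P_0=\{0\}$.

**Definition 2.** *We say that $X$ is stationary of order $k$ if $\langle X,f\rangle$ and $\langle X,\tau_hf\rangle$ have the same distribution for every $h$ and every bounded $f$ that vanishes outside $T_h$ and is orthogonal to $\mathcal P_k$.*

Order 0 is strict stationarity, and order 1 is strict stationarity of the increments. Higher orders give strict-sense versions of the intrinsic random functions of Matheron (1973). The process need not be defined outside $\bar T$.

### 3.1 A bound for a single score

Let $Y_r=X-\lambda_r^{1/2}\xi_r\phi_r$ be the part of $X$ carried by the other scores. We measure the dependence of its first two moments on $\xi_r$ by

$$\alpha_r=\sup_tE\big|E[Y_r(t)\mid\xi_r]\big|,$$

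$$\beta_r=\sup_{s,t}E\big\|E[Y_r(s)Y_r(t)^\top\mid\xi_r]-E[Y_r(s)Y_r(t)^\top]\big\|_{\rm OP}.$$

Both are zero if $\xi_r$ is independent of the collection of the other scores. Let $d_{\rm TV}$ denote the total variation distance, defined as a supremum over events.

**Theorem 1.** *Suppose $X$ is stationary of order 0 and $\phi_r$ is not constant. There is a finite constant $C$, depending only on $T$ and $\phi_r$, such that*

$$d_{\rm TV}\big(\xi_r,N(0,1)\big)\le C\big(\lambda_r^{-1/2}\alpha_r+\lambda_r^{-1}\beta_r\big).$$

The theorem assumes no independence, mixing, eigenvalue gaps, or moments beyond the second. It says that a score can be far from normal only if it is substantially dependent on the others. Thus, for a stationary process, a nontrivial copula transformation is needed only when the assumption that justifies it fails.

**Corollary 1.** *Suppose $X$ is real-valued and stationary of order 0 on $[0,1]$, with $P\{X(0)\ne X(1)\}>0$. Then every score with $\alpha_r=\beta_r=0$ is normal. In particular, $X$ has independent scores if and only if it is Gaussian.*

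The condition $\alpha_r=\beta_r=0$ says that $E(X\mid\xi_r)$ is linear in $\xi_r$ and that the conditional covariance is nonrandom. These are the two standard design conditions of sufficient dimension reduction, imposed here in a single direction.

**Example 1.** Let $g_1,g_2$ be independent standard normal variables, and let $\zeta$ be any centered square-integrable variable independent of them. The process $\zeta+g_1\cos2\pi t+g_2\sin2\pi t$ is stationary and has independent scores. Constant eigenfunctions must therefore be excluded.

It also matters that $\xi_r$ is a Karhunen–Loève score. Let $X$ be a stationary Ornstein–Uhlenbeck process with unit rate, driven by a centered square-integrable compound Poisson process. Then $X(0)$ is not normal, yet it is independent of its regression residual $\{X(t)-e^{-t}X(0):0\le t\le1\}$. $\square$

### 3.2 Stationary increments

**Theorem 2.** *Suppose $X$ is stationary of order $k\ge0$ and has independent scores. Then $\phi_r$ is a polynomial of degree at most $k$ for every $r\in\mathsf N$. Consequently $\mathsf N$ is finite, and $X$ is the sum of a Gaussian random function that is stationary of order $k$ and an independent random polynomial of degree at most $k$.*

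The degree cannot be lowered, since every random polynomial of degree at most $k$ is stationary of order $k$. For $k=1$, the theorem confines all non-Gaussianity to a random intercept and slope.

## 4 Markov random functions

A process on $[0,1]$ is Markov if, for each $t\in(0,1)$, the families $\{X(s):s\le t\}$ and $\{X(s):s\ge t\}$ are conditionally independent given $X(t)$. We do not assume time homogeneity, transition densities, or continuous paths. We say that $X$ has *rank one* on an interval $J$ if there are a random variable $\zeta$ and a nonrandom function $f$ with $X(t)=\zeta f(t)$ almost surely for each $t\in J$.

**Theorem 3.** *Suppose $X$ is a real-valued Markov process on $[0,1]$. Then $X$ has independent scores if and only if, on each connected component of $\{t:\operatorname{var}X(t)>0\}$, it is Gaussian or has rank one.*

*In particular, if $X$ has independent scores, has positive variance on $(0,1)$, and has a covariance operator of rank at least two, then $X$ is Gaussian.*

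Thus the scores of geometric Brownian motion and of the Poisson process are dependent. The same holds for every non-Gaussian diffusion or Markov chain that satisfies Assumption 2 after centering and meets the variance and rank conditions.

The proof has two steps. If an eigenfunction has a zero between two points where it is nonzero, conditioning at that zero forces its score to be normal. This leaves eigenfunctions of constant sign. For these, a maximization argument supplies a time that plays the role of the zero.

Combining Corollary 1 and Theorem 3 gives the following consequence for the functional copula model.

**Corollary 2.** *Let $(X^1,\ldots,X^p)$ be a copula Gaussian vector of random functions on $[0,1]$. Suppose each $X^i$ satisfies one of the following conditions:*

1. *it is strictly stationary, and $P\{X^i(0)\neq X^i(1)\}>0$;*
2. *it is Markov, has positive variance on $(0,1)$, and has a covariance operator of rank at least two.*

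*Then $(X^1,\ldots,X^p)$ is jointly Gaussian.*

## 5 Functional graphical models with independent scores

We now consider general conditional independence statements. Let $\xi_1,\xi_2,\ldots$ be a finite or infinite sequence of independent variables with mean 0 and variance 1. Let $\mathsf N$ index those that are not normal, and let $\mathcal L$ be the closed linear span of the sequence in $L_2(P)$. Independence statements about subspaces of $\mathcal L$ refer to the $\sigma$-fields they generate.

If $\xi_r$ has density $q_r^2$ with $q_r\geq0$, its Fisher information is $I_r=4\int(q_r')^2$. We set $I_r=\infty$ if $q_r$ has no square-integrable weak derivative.

**Theorem 4.** *Let $\mathcal A,\mathcal B,\mathcal C$ be closed subspaces of $\mathcal L$ such that $\mathcal C\subseteq\mathcal A\cap\mathcal B$ and $\mathcal A+\mathcal B$ is dense in $\mathcal L$. Suppose every $\xi_r$ has a density, and that $\dim\mathcal C<\infty$ or $\sup_rI_r<\infty$. Then $\mathcal A\perp\!\!\!\perp\mathcal B\mid\mathcal C$ if and only if*

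1. *$\mathcal A\ominus\mathcal C$ is orthogonal to $\mathcal B\ominus\mathcal C$, and*
2. *$\xi_r\in\mathcal A\cup\mathcal B$ for every $r\in\mathsf N$.*

Condition 1 is the vanishing of the partial covariance. For finitely many variables with smooth positive densities, the theorem follows from the Hessian of the log density, a device used by Theis (2004) for independent components and by Spantini, Bigoni, and Marzouk (2018) for conditional independence. Theorem 4 allows infinitely many variables and densities that vanish.

To apply it, let $X=(X^1,\ldots,X^p)$ be a centered random element of a direct sum $\oplus_{i=1}^p\mathcal H_i$ of separable Hilbert spaces, with $E\|X\|^2<\infty$. Its multivariate Karhunen–Loève expansion has scores $\xi_r$ and eigenfunctions $\phi_r=(\phi_r^1,\ldots,\phi_r^p)$. Let $\mathsf E$ be the set of pairs $i\neq j$ for which $X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}$ fails. Let $\mathsf E_0$ be the corresponding set for the Gaussian element with the same covariance operator.

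**Corollary 3.** *Suppose the multivariate scores are independent and have densities with $\sup_rI_r<\infty$. Suppose also that, for some $c>0$ and all $f_i\in\mathcal H_i$,*

$$\operatorname{var}\Big(\sum_i\langle X^i,f_i\rangle\Big)\ge c\sum_i\operatorname{var}\langle X^i,f_i\rangle. \tag{5.1}$$

*Then*

$$\mathsf E=\mathsf E_0\cup\bigcup_{r\in\mathsf N}\{(i,j):i\ne j,\ \phi_r^i\neq0,\ \phi_r^j\ne0\}.$$

Condition (5.1) says that the correlation operator of $X$ is bounded below. Solea and Li (2022, Proposition 2) use the same property for the transformed vector.

Replacing the multivariate scores by normal scores preserves the covariance operator, so it produces the graph $\mathsf E_0$. By contrast, a single non-normal score whose eigenfunction involves every vertex makes $\mathsf E$ complete. Under the conditions of the corollary, the multivariate copula transformation preserves the graph exactly when every eigenfunction with a non-normal score is supported on a clique of $\mathsf E_0$.

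Theorem 4 also gives a vector-valued counterpart of Theorem 3.

**Corollary 4.** *Let $X$ be an $\mathbb R^p$-valued Markov process on $[0,1]$ that satisfies Assumption 2 and has independent scores with densities. Suppose that, for each $t\in(0,1)$ and each $v\ne0$, the root mean squared error of the best linear predictor of $v^\top X(t)$ from $X(s)$ is not $O(|t-s|)$ as $s\to t$. Then $X$ is Gaussian.*

The prediction condition holds for uniformly elliptic diffusions with bounded coefficients, where the error is of order $(t-s)^{1/2}$ as $s\uparrow t$. The next example shows that neither regularity hypothesis of Theorem 4 can simply be removed.

**Example 2.** (a) Partition the positive integers into infinite sets $J_1,J_2,\ldots$, ordered by their least elements. Let $\epsilon_j$ be independent random signs, and put

$$X(t)=\sum_r\Big(\sum_{j\in J_r}3^{-j}\epsilon_j\Big)(\cos2\pi rt,\ \sin2\pi rt)^\top.$$

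The scores are independent and have continuous distributions. Since $3^{-j}>\sum_{i>j}3^{-i}$, each value $X(t)$ determines all the signs, so $X$ is Markov. The process is also mean-square analytic, so its past and its future each span $\mathcal L$. Condition 1 therefore fails, although the conditioning space has dimension at most two.

(b) Let the $\xi_r$ be uniform on $[-\sqrt3,\sqrt3]$, and take $a\in\ell_2\setminus\ell_1$. Let $\mathcal A=\mathcal B=\mathcal L$, and let $\mathcal C$ be the orthogonal complement of $\sum a_r\xi_r$. The variables in $\mathcal C$ determine the line $\xi+\mathbb Ra$. By the Borel–Cantelli lemma and convexity, this line almost surely meets the cube $[-\sqrt3,\sqrt3]^{\mathbb N}$ only at $\xi$. Conditional independence holds trivially, and condition 1 again fails. $\square$

## 6 Discussion

Independence of the scores is often presented as a mild strengthening of their orthogonality. For stationary processes and real Markov processes it is equivalent to Gaussianity, apart from the exceptions described above. The non-Gaussian part of the functional copula model therefore lies almost entirely outside these two classes. Moving to the multivariate expansion brings a different problem, since the copula transformation can then change the graph.

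The results have three limitations. First, they do not rule out independence among a fixed finite number of leading scores, and they do not cover processes that are neither stationary nor Markov, as stimulus-locked EEG recordings may be. Second, they concern the model, and do not show that rank-based estimators perform badly when it is misspecified. Third, only Theorem 1 is quantitative, and its constant depends on the eigenfunction. A corresponding bound for Markov processes remains open.

## References

Baldi, P. and Marinucci, D. (2007), "Some characterizations of the spherical harmonics coefficients for isotropic random fields," *Statistics & Probability Letters*, 77, 490–496.

Baldi, P., Marinucci, D., and Varadarajan, V. S. (2007), "On the characterization of isotropic Gaussian fields on homogeneous spaces of compact groups," *Electronic Communications in Probability*, 12, 291–302.

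Chiou, J.-M., Chen, Y.-T., and Yang, Y.-F. (2014), "Multivariate functional principal component analysis: A normalization approach," *Statistica Sinica*, 24, 1571–1596.

Dai, X., Müller, H.-G., and Yao, F. (2017), "Optimal Bayes classifiers for functional data and density ratios," *Biometrika*, 104, 545–560.

Delaigle, A. and Hall, P. (2010), "Defining probability density for a distribution of random functions," *The Annals of Statistics*, 38, 1171–1193.

Hackmann, D. (2016), "Karhunen–Loève expansions of Lévy processes," arXiv:1603.00677.

Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973), *Characterization Problems in Mathematical Statistics*, Wiley.

Kakutani, S. (1948), "On equivalence of infinite product measures," *Annals of Mathematics*, 49, 214–224.

Lukacs, E. (1970), *Characteristic Functions*, 2nd ed., Griffin.

Matheron, G. (1973), "The intrinsic random functions and their applications," *Advances in Applied Probability*, 5, 439–468.

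Meckes, E. (2009), "On the approximate normality of eigenfunctions of the Laplacian," *Transactions of the American Mathematical Society*, 361, 5377–5399.

Müller, H.-G. and Yao, F. (2008), "Functional additive models," *Journal of the American Statistical Association*, 103, 1534–1544.

Nourdin, I. and Peccati, G. (2012), *Normal Approximations with Malliavin Calculus*, Cambridge University Press.

Qiao, X., Guo, S., and James, G. M. (2019), "Functional graphical models," *Journal of the American Statistical Association*, 114, 211–222.

Shepp, L. A. (1965), "Distinguishing a sequence of random variables from a translate of itself," *The Annals of Mathematical Statistics*, 36, 1107–1112.

Solea, E. and Li, B. (2022), "Copula Gaussian graphical models for functional data," *Journal of the American Statistical Association*, 117, 781–793.

Spantini, A., Bigoni, D., and Marzouk, Y. (2018), "Inference via low-dimensional couplings," *Journal of Machine Learning Research*, 19(66), 1–71.

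Theis, F. J. (2004), "A new concept for separability problems in blind source separation," *Neural Computation*, 16, 1827–1850.

# Supplementary Material

## S1 Preliminaries

We use five classical results. In the first three, constants count as normal variables; see Kagan, Linnik, and Rao (1973) and Lukacs (1970).

- **(F1)** (Darmois–Skitovich.) If $A$ and $B$ are independent, and $A+B$ is independent of $aA+bB$ with $ab\ne0$, then $A$ and $B$ are normal.
- **(F2)** (Cramér.) If a finite sum of independent variables is normal, so is each summand.
- **(F3)** (Marcinkiewicz, with analytic continuation.) A characteristic function that equals the exponential of a polynomial near zero is that of a normal variable.
- **(F4)** (Stein; see Nourdin and Peccati, 2012, Theorem 3.3.1.) For continuous $g:\mathbb R\to[0,1]$ and $Z\sim N(0,1)$, the equation $F'(x)-xF(x)=g(x)-Eg(Z)$ has a $C^1$ solution with $|F|\le\sqrt{\pi/2}$ and $|F'|\le2$.
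- **(F5)** (Kakutani, 1948.) For probability measures $\mu,\nu$, let $\sqrt{\mu\nu}$ be the measure whose density is the geometric mean of their densities with respect to any common dominating measure. Its total mass is called the affinity. The affinity of two countable product measures is the product of the coordinate affinities.

We write $\|\cdot\|_P$ for the $L_2(P)$ norm and $\|\cdot\|_1$ for the $L_1(T)$ norm. By Assumption 2, $\|\langle X,f\rangle\|_P$ is bounded by a constant times $\|f\|_1$. A *test function* is an element of $C_c^\infty(T;\mathbb R^p)$.

Let $\Delta_hw=\{w(\cdot+h)-w\}1_{T_h}$. If $f$ vanishes outside $T_h$, then $\langle w,\tau_hf-f\rangle=\langle\Delta_hw,f\rangle$. For bounded $w$ and a test function $\eta$, this identity and Assumption 1 give

$$\begin{gathered}\langle\Delta_hw,\eta\rangle=O(|h|),\qquad \|w1_{T_h}-w\|_1=O(|h|),\\ \|\tau_h(w1_{T_h})-w\|_1\le\|\Delta_hw\|_1+O(|h|).\end{gathered} \tag{S.1}$$

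By the Cramér–Wold device, the equality in distribution in Definition 2 holds jointly for finitely many admissible functions.

## S2 Proofs of Theorem 1 and Corollary 1

We obtain a Stein identity by differentiating a symmetry, an idea used for other continuous symmetries by Meckes (2009). We drop the subscript $r$ and write $\zeta=\lambda^{1/2}\xi$.

**Step 1: regularity of the eigenfunction.** We show that

$$\|\Delta_h\phi\|_1=O(|h|). \tag{S.2}$$

Stationarity gives $\sigma(t+h,s+h)=\sigma(t,s)$ for $s,t\in T_h$. Subtracting the eigenvalue equations at $t$ and $t+h$, and using Assumption 1, we obtain

$$\lambda\Delta_h\phi=1_{T_h}\Sigma\Delta_h\phi+O(|h|)$$

uniformly on $T$.

Suppose $\|\Delta_h\phi\|_1/|h|\to\infty$ along a sequence $h\to0$, and put $z_h=\Delta_h\phi/\|\Delta_h\phi\|_1$. The functions $\Sigma z_h$ are uniformly bounded and equicontinuous, so a subsequence converges uniformly. By the last display, $z_h$ converges in $L_1$ along this subsequence to some $z$ with $\|z\|_1=1$. But (S.1) gives $\langle z_h,\eta\rangle\to0$ for every test function $\eta$, so $z=0$. This contradiction proves (S.2).

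**Step 2: the derivative of the score.** Fix a coordinate vector $e$, and let $h=\varepsilon e$ with $\varepsilon\downarrow0$. Put

$$f_h=\phi1_{T_h},\quad \delta_\varepsilon=\frac{\tau_hf_h-f_h}{\varepsilon},\quad \zeta_h=\langle X,f_h\rangle,\quad\zeta_h'=\langle X,\tau_hf_h\rangle.$$

By (S.1) and (S.2), $M=\limsup_{\varepsilon\downarrow0}\|\delta_\varepsilon\|_1$ is finite, and both $\zeta_h$ and $\zeta_h'$ tend to $\zeta$ in $L_2(P)$. Since they have equal variances,

$$0=E[(\zeta_h'+\zeta_h)\langle X,\delta_\varepsilon\rangle]=2\lambda\langle\phi,\delta_\varepsilon\rangle+o(1).$$

Hence

$$\langle\phi,\delta_\varepsilon\rangle\to0,\qquad \|\langle X,\delta_\varepsilon\rangle-D_\varepsilon\|_P\to0,\quad\text{where }D_\varepsilon=\langle Y,\delta_\varepsilon\rangle. \tag{S.3}$$

**Step 3: choice of a test function.** We claim that, for some coordinate vector $e$, there is a test function $u$ with

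$$\langle\phi,u\rangle=0,\qquad\langle\phi,\partial_eu\rangle=1.$$

Otherwise, for every $e$, the distribution $\partial_e\phi$ vanishes on all test functions orthogonal to $\phi$. Then $\partial_e\phi=\gamma_e\phi$ for a constant $\gamma_e$. Since $T$ is connected, $\phi(t)=v\exp(\gamma^\top t)$ for a vector $v$. It follows that

$$\langle\phi,\delta_\varepsilon\rangle=\varepsilon^{-1}\langle\Delta_h\phi,f_h\rangle\to\gamma_e.$$

By (S.3), every $\gamma_e$ is zero, so $\phi$ is constant. This is excluded, and the claim follows. Fix such $e$ and $u$.

**Step 4: the Stein identity.** Let $U=\langle X,u\rangle=\langle Y,u\rangle$, $U_h=\langle X,\tau_hu\rangle$, and $V=\langle Y,\partial_eu\rangle$. Then

$$(U_h-U)/\varepsilon\to-\langle X,\partial_eu\rangle=-(\lambda^{1/2}\xi+V)\quad\text{in }L_2(P).$$

Let $F$ have a bounded continuous derivative, and put $\xi_h=\lambda^{-1/2}\zeta_h$ and $\xi_h'=\lambda^{-1/2}\zeta_h'$. For small $\varepsilon$, the pairs $(\xi_h,U)$ and $(\xi_h',U_h)$ have the same law. Therefore

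$$0=E\Big[F(\xi_h')\frac{U_h-U}{\varepsilon}\Big]+\lambda^{-1/2}E\Big[\langle X,\delta_\varepsilon\rangle\,U\int_0^1F'\{\xi_h+s(\xi_h'-\xi_h)\}\,ds\Big].$$

Here $F(\xi_h')\to F(\xi)$ in $L_2(P)$. By dominated convergence, $U$ times the integral tends to $UF'(\xi)$ in $L_2(P)$. Since $\langle X,\delta_\varepsilon\rangle$ is bounded in $L_2(P)$, (S.3) yields

$$E[\xi F(\xi)]=\lambda^{-1}E[F'(\xi)UD_\varepsilon]-\lambda^{-1/2}E[F(\xi)V]+o(1).$$

The choice $F(x)=x$ gives $\lambda^{-1}E[UD_\varepsilon]\to1$, because $E[\xi V]=0$. Consequently

$$E[\xi F(\xi)-F'(\xi)]=\lambda^{-1}\operatorname{cov}\{F'(\xi),UD_\varepsilon\}-\lambda^{-1/2}E[F(\xi)V]+o(1).$$

Take $F$ as in (F4), and condition on $\xi$ in the two terms on the right. As $\varepsilon\downarrow0$ we obtain

$$|Eg(\xi)-Eg(Z)|\le2M\|u\|_1\,\lambda^{-1}\beta+\sqrt{\pi/2}\,\|\partial_eu\|_1\,\lambda^{-1/2}\alpha.$$

The supremum of the left side over continuous $g:\mathbb R\to[0,1]$ is the total variation distance. Since $M$ and $u$ depend only on $T$ and $\phi$, Theorem 1 follows. $\square$

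**Proof of Corollary 1.** Write $\sigma(s,t)=\kappa(s-t)$. If a constant is an eigenfunction, then $\int_{t-1}^t\kappa(x)\,dx$ is constant in $t$. Differentiation gives $\kappa(t)=\kappa(t-1)$, and hence $\kappa(1)=\kappa(0)$. This means that $X(0)=X(1)$ almost surely, which is excluded. Thus Theorem 1 applies to every score. Independent normal scores give a Gaussian process by (2.1), and the converse is immediate. $\square$

## S3 Proof of Theorem 2

Let $\iota=\sqrt{-1}$. For a centered square-integrable random vector $V$ and a centered real variable $D$ with $\|D\|_P<1$, define

$$R(V,D)=\frac{E[Ve^{\iota D}]}{\iota\,E[e^{\iota D}]}-E[VD].$$

The denominator has modulus at least $1/2$. We need three properties.

**(R1)** The map $R$ is linear in $V$. It is additive over independent pairs $(V,D)$, and it vanishes on jointly Gaussian pairs. These statements follow by factorizing the expectations and by Gaussian integration by parts.

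**(R2)** As $\|D\|_P\to0$, we have $R(V,D)=o(\|D\|_P)$, uniformly for $V$ in a compact subset of $L_2(P)$. Indeed, $Ee^{\iota D}=1+O(\|D\|_P^2)$, and

$$\big|E[V(e^{\iota D}-1-\iota D)]\big|\le2\|D\|_P\,\|V\min(1,|D|)\|_P.$$

The last factor tends to zero uniformly, by uniform integrability of $|V|^2$.

**(R3)** Let $\zeta$ be centered, square integrable and not normal, and let $g(x)=R(\zeta,x\zeta)$. Then $g$ is $C^1$ on its domain, and neither $g$ nor $(xg)'$ is a polynomial on any neighborhood of zero. To see this, note that $g(x)=-\psi'(x)-x\operatorname{var}\zeta$, where $\psi$ is the log characteristic function of $\zeta$. If $(xg)'$ is a polynomial, so is $g$, and hence so is $\psi$. This contradicts (F3).

The first lemma adapts the differencing argument used in the classical proof of (F1).

**Lemma S1.** *Let $\ell_1,\ldots,\ell_m$ be nonzero, pairwise nonproportional linear forms on a finite-dimensional real space. Let $K_1,\ldots,K_m$ be continuous complex functions, none of which is a polynomial on any neighborhood of zero. Suppose*

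$$\sum_rK_r(\ell_r(w))L_r(w)=0$$

*near $w=0$, where the $L_r$ are all complex constants or all real linear forms. Then every $L_r$ is zero.*

**Proof.** Suppose $L_r\neq0$. For each $s\ne r$, choose $v_s$ with $\ell_s(v_s)=0$ and $\ell_r(v_s)=1$. In the sense of distributions, the operator $\prod_{s\ne r}\partial_{v_s}^2$ annihilates every term other than the $r$th, and hence that term too.

If $L_r$ is a linear form not proportional to $\ell_r$, also apply $\partial_v$, where $\ell_r(v)=0$ and $L_r(v)=1$. In every case we find that $K_r(x)$ or $xK_r(x)$ has zero derivative of order $2m-2$ near zero. Thus $K_r$ is a polynomial near zero, a contradiction. $\square$

**Lemma S2.** *Suppose $X$ is stationary of order $k$ and*

$$X=\sum_{r=1}^m\zeta_r\phi_r+G+Y,$$

*where $\zeta_1,\ldots,\zeta_m,G,Y$ are independent. Assume that the $\zeta_r$ are centered, square integrable and not normal, and that the $\phi_r$ are continuous on $\bar T$. Assume that $G$ and $Y$ satisfy Assumption 2 and that $G$ is Gaussian.*

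*Let $\mathcal W$ be a finite-dimensional space of functions, each a linear combination of the $\phi_r$ plus a test function, such that*

1. *every $w\in\mathcal W$ is orthogonal to $\mathcal P_k$ and satisfies $\langle Y,w\rangle=0$ almost surely;*
2. *the forms $\ell_r(w)=\langle\phi_r,w\rangle$ are nonzero and pairwise nonproportional on $\mathcal W$.*

*Then every $\phi_r$ is a polynomial of degree at most $k$.*

**Proof.** Choose a basis $\{b_j\}$ of $\mathcal P_k$ and test functions $\eta_j$ with $\langle\eta_i,b_j\rangle=1_{\{i=j\}}$. Put

$$\epsilon_h=|h|+\max_r\sup_t|\Delta_h\phi_r(t)|,$$

which tends to zero as $h\to0$. Fix $w\in\mathcal W$ with $\|\langle X,w\rangle\|_P<1$, and define

$$f_h=w1_{T_h}-\sum_j\langle w1_{T_h},b_j\rangle\eta_j.$$

For small $h$, the function $f_h$ vanishes outside $T_h$ and is orthogonal to $\mathcal P_k$. The coefficients in the sum are $O(|h|)$. By (S.1), both $f_h$ and $\tau_hf_h$ are within $O(\epsilon_h)$ of $w$ in $L_1$.

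By stationarity, the continuous function

$$t\mapsto R\big(X(t+h),\langle X,\tau_hf_h\rangle\big)-R\big(X(t),\langle X,f_h\rangle\big),\qquad t\in T_h,$$

is orthogonal to every bounded function on $T_h$ that is orthogonal to $\mathcal P_k$. It is therefore a polynomial $\pi_h$ of degree less than $k$, possibly with complex coefficients.

Let $g_r(x)=R(\zeta_r,x\zeta_r)$. By (R1),

$$R\big(X(t),\langle X,f\rangle\big)=\sum_rg_r(\langle\phi_r,f\rangle)\phi_r(t)+R\big(Y(t),\langle Y,f\rangle\big).$$

For $f=f_h$ and $f=\tau_hf_h$, condition 1 gives $\|\langle Y,f\rangle\|_P=O(\epsilon_h)$. By (R2), the last term is then $o(\epsilon_h)$ uniformly in $t$.

Put $L_{r,h}(w)=\langle\Delta_h\phi_r,w\rangle$, so that $\langle\phi_r,\tau_hf_h-f_h\rangle=L_{r,h}(w)+o(\epsilon_h)$. A first-order expansion of $g_r$ gives, uniformly on $T_h$,

$$\sum_r\big\{g_r(\ell_r(w))\Delta_h\phi_r+g_r'(\ell_r(w))L_{r,h}(w)\phi_r\big\}=\pi_h+o(\epsilon_h). \tag{S.4}$$

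The left side is $O(\epsilon_h)$. Testing against the $\eta_j$ shows that the coefficients of $\pi_h$ are $O(\epsilon_h)$ too. Since $w$ is orthogonal to $\mathcal P_k$, we have $\langle\pi_h,w1_{T_h}\rangle=O(|h|\epsilon_h)$. Integrating (S.4) against $w$ over $T_h$ therefore gives

$$\sum_rK_r(\ell_r(w))L_{r,h}(w)=o(\epsilon_h),\qquad K_r=(xg_r)'.$$

The forms $L_{r,h}/\epsilon_h$ are bounded on $\mathcal W$. By (R3) and Lemma S1, each joint limit point of these forms is zero. Hence $L_{r,h}=o(\epsilon_h)$, and the second term in the braces in (S.4) can be absorbed in the remainder.

By (R3) and Lemma S1 again, the functions $g_r\circ\ell_r$ are linearly independent near zero. We may thus choose small $w_1,\ldots,w_m$ for which the matrix $\{g_r(\ell_r(w_i))\}$ is invertible. Solving the corresponding equations (S.4) and taking real parts, we obtain

$$\Delta_h\phi_r=\pi_{r,h}+o(\epsilon_h)\quad\text{uniformly on }T_h,\qquad\pi_{r,h}\in\mathcal P_k. \tag{S.5}$$

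Test (S.5) against the $\eta_j$. By (S.1), the coefficients of $\pi_{r,h}$ are $O(|h|)+o(\epsilon_h)$. Thus $\epsilon_h=O(|h|)+o(\epsilon_h)$, which means that $\epsilon_h=O(|h|)$.

Now (S.5) gives $\langle\Delta_h\phi_r,u\rangle=o(|h|)$ for every test function $u$ orthogonal to $\mathcal P_k$. Each first distributional derivative of $\phi_r$ therefore annihilates all such $u$, and so belongs to $\mathcal P_k$. Since $T$ is connected, $\phi_r$ is a polynomial of degree at most $k$. $\square$

**Proof of Theorem 2.** Write $\zeta_r=\lambda_r^{1/2}\xi_r$. We first show that $\mathsf N$ is finite.

Suppose it is infinite. Let $d_r$ be the orthogonal projection of $\phi_r$ on $\mathcal P_k$. The spaces $\operatorname{span}\{d_r:r\in\mathsf N,\ r\ge n\}$ decrease with $n$, so they equal a fixed space $\mathcal V$ for all $n\ge n_0$.

Take any $r_0\in\mathsf N$ with $r_0\ge n_0$. Choose a finite set $S\subseteq\mathsf N\cap[n_0,\infty)$ that contains $r_0$ and three disjoint nonempty subsets, each of whose vectors $d_r$ span $\mathcal V$. After any two indices are removed from $S$, the remaining vectors still span $\mathcal V$. Hence any two coordinates $x_r$ can be prescribed freely in

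$$\mathcal W=\Big\{\sum_{r\in S}x_r\phi_r:\sum_{r\in S}x_rd_r=0\Big\}.$$

Lemma S2 applies with $G=0$ and $Y=X-\sum_{r\in S}\zeta_r\phi_r$. It shows that $\phi_{r_0}$ is a polynomial of degree at most $k$. This produces infinitely many orthonormal polynomials of bounded degree, which is impossible.

Thus $X=G+\sum_{r\in\mathsf N}\zeta_r\phi_r$, where the sum is finite and $G$ is Gaussian. Discard the terms with $\phi_r\in\mathcal P_k$. Group the others according to proportionality modulo $\mathcal P_k$, and replace each eigenfunction by the appropriate nonzero multiple of one representative of its group.

These changes add a random element of $\mathcal P_k$ to $X$, so they preserve stationarity of order $k$. The coefficients of the representatives are independent, and they are not normal by (F2). The representatives define nonzero, pairwise nonproportional forms on the test functions orthogonal to $\mathcal P_k$, and hence on some finite-dimensional subspace $\mathcal W$ of these. By Lemma S2 with $Y=0$, each representative is a polynomial of degree at most $k$. The same is then true of every $\phi_r$ with $r\in\mathsf N$.

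Finally, such a polynomial has the same inner product with $f$ and $\tau_hf$ whenever $f$ is admissible in Definition 2. Subtracting variances shows that $G$ is stationary of order $k$. $\square$

## S4 Proofs of Theorem 3 and Corollary 2

Suppose $X$ has independent scores. Fix $r\in\mathsf N$, and write $\phi=\phi_r$, $\zeta=\langle X,\phi\rangle$ and $Y=X-\zeta\phi$. Then $\zeta$ is independent of $Y$. Define

$$m(t)=\int_0^t\phi^2,\qquad H_t=\int_0^t\phi Y,\qquad A_t=\int_0^t\phi X,\qquad B_t=\int_t^1\phi X.$$

The Markov property gives $A_t\perp\!\!\!\perp B_t\mid X(t)$. Moreover,

$$\zeta=A_t+B_t,\qquad H_t=\{1-m(t)\}A_t-m(t)B_t.$$

Applying (F1) to regular conditional distributions gives the following implication.

**(M)** If $0<m(t)<1$ and $\zeta\perp\!\!\!\perp H_t\mid X(t)$, then the conditional law of $\zeta$ given $X(t)$ is almost surely normal or a point mass.

**Step 1: the set $J_r=\{t:\phi_r(t)\ne0\}$ is an interval.** Suppose $0<m(t)<1$ and $\phi(t)=0$. Then $X(t)=Y(t)$, so $\zeta$ is independent of $(H_t,X(t))$. Thus (M) applies, and the conditional law of $\zeta$ is its unconditional law. This contradicts $r\in\mathsf N$.

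It follows that $\phi(t)\ne0$ whenever $0<m(t)<1$. By continuity, $J_r$ is an interval on which $\phi$ has constant sign. By orthogonality of the eigenfunctions, the intervals $J_r$, $r\in\mathsf N$, are pairwise disjoint.

**Step 2: $Y$ vanishes on $J_r$.** By Step 1, only normal scores contribute to $Y(t)$ when $t\in J_r$. The variables $H_s$, $s\in[0,1]$, and $Y(t)$, $t\in J_r$, are therefore jointly Gaussian.

Let $v(t)=EH_t^2$. Since $\langle Y,\phi\rangle=0$, we have $v(t)=0$ whenever $m(t)$ is 0 or 1. Also $v$ is continuously differentiable, with

$$v'(t)=2\phi(t)E[H_tY(t)].$$

Suppose $v$ has a positive maximum at $t$. Then $0<m(t)<1$, so $\phi(t)\ne0$ and $E[H_tY(t)]=0$. The three variables $\zeta$, $Y(t)$ and $H_t$ are thus mutually independent. In particular, $H_t$ is independent of $(\zeta,X(t))$. There are two cases.

*Case 1: $\operatorname{var}Y(t)=s^2>0$.* Let $\mu$ be the law of $\zeta$. The conditional law of $\zeta$ given $X(t)=x$ is proportional to

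$$\exp[-\{x-z\phi(t)\}^2/(2s^2)]\,\mu(dz).$$

By (M), this law is normal or a point mass for some $x$. Hence $\mu$ is a point mass, or has a density that is the exponential of a polynomial of degree at most two. The first is impossible because $\lambda_r>0$. The second makes $\mu$ normal, contrary to $r\in\mathsf N$.

*Case 2: $Y(t)=0$.* Then $\zeta$ is a function of $X(t)$. Given $X(t)$, the variables $A_t$ and $B_t$ are independent and have a constant sum, so each is constant. Thus $H_t$ is a function of $X(t)$. Since it is also independent of $X(t)$, it is zero, contrary to $v(t)>0$.

We conclude that $H_t=0$ for all $t$. Mean-square differentiation gives $\phi(t)Y(t)=0$, so $X(t)=\zeta\phi(t)$ on $J_r$.

**Step 3: the classification.** Let $O=\{t:\operatorname{var}X(t)>0\}$. The interval $J_r$ is a relatively open subset of $O$. It is also relatively closed, because $\operatorname{var}X(t)=\lambda_r\phi_r(t)^2$ on its closure. Thus $J_r$ is a component of $O$, and $X$ has rank one there. On any component that is not of this form, only normal scores contribute to $X$, so $X$ is Gaussian there.

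Conversely, suppose $X$ is Gaussian or of rank one on each component of $O$. Any two components are separated by a time at which $X(t)=0$ almost surely. By the Markov property, the restrictions of $X$ to the components are mutually independent. Each restriction has independent scores. Their eigenfunctions, extended by zero, give an expansion of $X$ with independent scores. $\square$

**Proof of Corollary 2.** Each $X^i$ has independent scores, so it is Gaussian by Corollary 1 or Theorem 3. All its copula transformations are therefore the identity. The transformed vector, which is jointly Gaussian by definition, is the original vector. $\square$

## S5 Proofs of Theorem 4 and Corollaries 3 and 4

Identify $\mathcal L$ with $\ell_2$, or with a Euclidean space in the finite case, so that $\xi_r$ is the $r$th unit vector. Put $\mathcal E_1=\mathcal A\ominus\mathcal C$ and $\mathcal E_2=\mathcal B\ominus\mathcal C$.

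### Sufficiency

By condition 1, $\mathcal L=\mathcal E_1\oplus\mathcal C\oplus\mathcal E_2$. Let $\mathsf N_1=\{r\in\mathsf N:\xi_r\in\mathcal A\}$ and $\mathsf N_2=\mathsf N\setminus\mathsf N_1$. Vectors in $\mathcal E_2$ have zero coordinates on $\mathsf N_1$. By condition 2, vectors in $\mathcal E_1$ have zero coordinates on $\mathsf N_2$.

Let $Q$ be the projection on the closed span of the normal scores. The preceding facts give $Q\mathcal E_1\perp Q\mathcal E_2$. Put

$$\mathcal M_1=\overline{\operatorname{span}}\{\xi_r:r\in\mathsf N_1\}\oplus\overline{Q\mathcal E_1},\qquad\mathcal M_2=\mathcal M_1^\perp.$$

These spaces involve disjoint sets of non-normal scores and orthogonal Gaussian subspaces, so they are independent. We have $\mathcal E_i\subseteq\mathcal M_i$, and hence

$$\mathcal C=(\mathcal M_1\ominus\mathcal E_1)\oplus(\mathcal M_2\ominus\mathcal E_2).$$

Conditioning on one sub-$\sigma$-field from each of two independent $\sigma$-fields preserves their independence. Thus $\mathcal M_1\perp\!\!\!\perp\mathcal M_2\mid\mathcal C$, which implies $\mathcal A\perp\!\!\!\perp\mathcal B\mid\mathcal C$.

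### Necessity

Let $\mu$ be the law of the sequence $(\xi_r)$, and let $\mu_a$ be its translate by $a\in\ell_2$. Let

$$\rho_r(y)=\int q_r(x)q_r(x-y)\,dx,\qquad \mathcal D=\{a\in\ell_2:d_{\rm TV}(\mu_{ta},\mu)\to0\text{ as }t\to0\}.$$

Each $\rho_r$ is even and continuous, and $\mathcal D$ is a linear space.

**Step 1: $\mathcal D\cap\mathcal C^\perp$ is dense in $\mathcal C^\perp$.** Finitely supported vectors belong to $\mathcal D$, because translation is continuous in $L_1$. If $\dim\mathcal C<\infty$, those lying in $\mathcal C^\perp$ are dense in $\mathcal C^\perp$.

If instead $I=\sup_r I_r<\infty$, we argue as in Shepp (1965). We have $1-\rho_r(y)\le Iy^2/8$. By (F5), the affinity of $\mu$ and $\mu_{ta}$ is at least $1-It^2\|a\|^2/8$. Hence $\mathcal D=\ell_2$.

**Step 2: a change of coordinates.** Choose orthonormal bases of $\mathcal E_1$, $\mathcal E_2$ and $\mathcal C$. For a sequence $x$, let $\Psi(x)=(U,V,W)$ list the series $\sum_ru_rx_r$ as $u$ runs through these three bases.

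Because $\mathcal A+\mathcal B$ is dense, the $r$th unit vector is within $2^{-n}$ of a finite linear combination $u^{r,n}$ of the basis vectors. Let $\Omega_0$ be the set of $x$ for which all the series defining $\Psi$ converge and, for each $r$, $\sum_su_s^{r,n}x_s\to x_r$ as $n\to\infty$.

Then $\Omega_0$ is a Borel linear space that contains $\ell_2$ and has $\mu$-measure one. It therefore has measure one under every $\mu_a$. On $\Omega_0$ the map $\Psi$ is linear and has a Borel left inverse. It thus preserves total variation distances and geometric means of the measures $\mu_a$.

Let $\nu$ be the image of $\mu$ under $\Psi$. The assumed conditional independence says that

$$\nu(du,dv,dw)=P_w(du)\,Q_w(dv)\,\nu_W(dw) \tag{S.6}$$

for probability kernels $P_w$ and $Q_w$.

**Step 3: splitting the directions.** Let $\mathcal D_1=\mathcal D\cap\mathcal B^\perp$ and $\mathcal D_2=\mathcal D\cap\mathcal A^\perp$. We claim that

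$$\mathcal D\cap\mathcal C^\perp=\mathcal D_1+\mathcal D_2. \tag{S.7}$$

Take $a\in\mathcal D\cap\mathcal C^\perp$. Write $\Psi(a)=(z_1,z_2,0)$, and put $z=(z_1,0,0)$. By (S.6), both $\nu$ and its translate $\nu_{tz}$ arise from their $(U,W)$-marginals by applying the kernel $Q_w$. These marginals are also those of $\nu$ and $\nu_{t\Psi(a)}$. Therefore

$$d_{\rm TV}(\nu_{tz},\nu)\le d_{\rm TV}(\mu_{ta},\mu)\to0.$$

Fix $t>0$ for which the left side is less than $1/2$. Let $F$ be a finite linear combination of the coordinates of $(U,V,W)$, and let $u\in\ell_2$ be the same combination of the basis vectors. By Chebyshev's inequality,

$$\nu(|F|\le2\|u\|)\ge3/4,\qquad \nu_{tz}(|F-tF(z)|\le2\|u\|)\ge3/4.$$

The two events must intersect, so $|F(z)|\le4\|u\|/t$. Hence $u\mapsto F(z)$ is a well-defined bounded linear functional on a dense subspace of $\ell_2$. Its Riesz representative $a'$ satisfies $\Psi(a')=z$. It follows that $a'\in\mathcal D_1$ and $a-a'\in\mathcal D_2$. This proves (S.7), the reverse inclusion being clear.

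**Step 4: an identity for four translates.** Let $a\in\mathcal D_1$ and $b\in\mathcal D_2$. Translation by $a$ changes only the kernel $P_w$ in (S.6), and translation by $b$ changes only $Q_w$.

Form a dominating measure by replacing each kernel in (S.6) with the average of itself and its translate. For $i,j\in\{0,1\}$, the image of $\mu_{ia+jb}$ then has a density of the form $f_i(u,w)g_j(v,w)$. Since $(f_0g_0)(f_1g_1)=(f_1g_0)(f_0g_1)$, we obtain

$$\sqrt{\mu\,\mu_{a+b}}=\sqrt{\mu_a\,\mu_b}. \tag{S.8}$$

Both sides have positive mass once $a$ and $b$ are multiplied by sufficiently small scalars.

**Step 5: $a_rb_r=0$ for every $r\in\mathsf N$.** Suppose $a_rb_r\ne0$, and write $q=q_r$. For small $y$, apply (S.8) to $ya/a_r$ and $yb/b_r$, and compare the $r$th marginals. This gives

$$q(x+y)q(x-y)=\rho_r(2y)\,q(x)^2\quad\text{for almost every }x, \tag{S.9}$$

where the constant is identified by integration. There is a $y_0>0$ such that (S.9) holds, with $\rho_r(2y)>0$, for all $|y|\le y_0$.

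Integrate (S.9) over $|y|\le y_0$. The resulting left side is continuous in $x$, because translation is continuous in $L_2$. Thus $q$ has a continuous version, for which (S.9) holds everywhere. If $q(x)>0$, then (S.9) gives $q>0$ on $[x-y_0,x+y_0]$. Hence $q$ is positive everywhere.

By (S.9), the second differences of $\log q$ with small steps do not depend on $x$. Every mollification of $\log q$ therefore has a constant second derivative. Passing to the limit, $\log q$ is a polynomial of degree at most two. So $\xi_r$ is normal, and $r\notin\mathsf N$.

**Step 6: conclusion.** Scale $a$ and $b$ so that the measures in (S.8) have positive mass. By (F5),

$$\prod_r\rho_r(a_r+b_r)=\prod_r\rho_r(a_r-b_r)>0.$$

For $r\in\mathsf N$ the two factors agree, by Step 5 and evenness. For $r\notin\mathsf N$ we have $\rho_r(y)=e^{-y^2/8}$. Thus $\sum_{r\notin\mathsf N}a_rb_r=0$, and Step 5 gives $a\perp b$.

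By Step 1 and (S.7), $\mathcal C^\perp=\overline{\mathcal D_1}\oplus\overline{\mathcal D_2}$. Since $\mathcal E_1$ lies in $\mathcal C^\perp$ and is orthogonal to $\mathcal D_2$, we have $\mathcal E_1\subseteq\overline{\mathcal D_1}$. Similarly $\mathcal E_2\subseteq\overline{\mathcal D_2}$. This proves condition 1.

Because $\mathcal E_1+\mathcal E_2$ is dense in $\mathcal C^\perp$, both inclusions are equalities. Therefore $\mathcal A=\mathcal D_2^\perp$ and $\mathcal B=\mathcal D_1^\perp$. For $r\in\mathsf N$, Step 5 shows that the $r$th coordinate vanishes on all of $\mathcal D_1$ or on all of $\mathcal D_2$. This is condition 2. $\square$

**Proof of Corollary 3.** Let $\mathcal L_i$ be the closed span of $\{\langle X^i,f\rangle:f\in\mathcal H_i\}$. By (5.1), sums of these spaces are closed, and every element of $\mathcal L$ is a sum of elements of the $\mathcal L_i$ in exactly one way. Apply Theorem 4 with

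$$\mathcal A=\sum_{l\ne j}\mathcal L_l,\qquad\mathcal B=\sum_{l\ne i}\mathcal L_l,\qquad\mathcal C=\sum_{l\neq i,j}\mathcal L_l.$$

Condition 1 depends only on the covariance operator, and it is equivalent to $(i,j)\notin\mathsf E_0$.

Since $\lambda_r^{1/2}\xi_r=\sum_l\langle X^l,\phi_r^l\rangle$, we have $\xi_r\in\mathcal A$ if and only if $\langle X^j,\phi_r^j\rangle=0$ almost surely. The identity

$$E[\xi_r\langle X^j,\phi_r^j\rangle]=\lambda_r^{1/2}\|\phi_r^j\|^2$$

shows that this holds exactly when $\phi_r^j=0$. Likewise, $\xi_r\in\mathcal B$ exactly when $\phi_r^i=0$. The formula for $\mathsf E$ follows. $\square$

**Proof of Corollary 4.** Let $\mathcal A_t$, $\mathcal B_t$ and $\mathcal C_t$ be the closed spans of the coordinates of $X(s)$ for $s\le t$, $s\ge t$ and $s=t$, respectively. Theorem 4 applies for each $t\in(0,1)$, and its condition 1 gives $\mathcal A_t\cap\mathcal B_t=\mathcal C_t$.

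Suppose $r\in\mathsf N$. Put

$$A_t=\int_0^t\phi_r^\top X,\qquad B_t=\int_t^1\phi_r^\top X,\qquad t^*=\inf\{t\in[0,1]:\xi_r\in\mathcal A_t\}.$$

For $t\in(t^*,1)$, the variable $B_t=\lambda_r^{1/2}\xi_r-A_t$ lies in $\mathcal A_t\cap\mathcal B_t$. Hence $B_t=v^\top X(t)$ for some $v$. For $s$ near $t$ we also have $B_s\in\mathcal C_s$ and $\|B_t-B_s\|_P=O(|t-s|)$. The prediction condition forces $v=0$, so $B_t=0$.

For $t\in(0,t^*)$, condition 2 gives $\xi_r\in\mathcal B_t$, and the same argument shows that $A_t=0$. By continuity, together with $A_0=B_1=0$, we obtain $\lambda_r^{1/2}\xi_r=A_{t^*}+B_{t^*}=0$. This is impossible. Hence $\mathsf N$ is empty and $X$ is Gaussian. $\square$
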